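# The Poisson-Lifted Minimax Algorithm for the $p$-Laplacian: Convergence for $p\le 2$ and Examples of Jamming for $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In computations with the $p$-Laplacian, the minimax algorithm of Yao and Zhou searches along a gradient obtained from one Poisson solve. Its convergence is proved in [14] under hypotheses on the computed directions: a lower bound on a ratio of norms if $p\le2$, and a bound in $W_0^{1,p}$ if $p>2$. We ask whether these hypotheses are needed. For $1<p\le 2$, a subcritical superlinear nonlinearity, and a locally Lipschitz selection that stays away from the support space, the ratio condition can be deleted, and the whole sequence approaches the solution set. For every $p>2$ the algorithm can jam, already for a pure power nonlinearity and the trivial support space. On a ball, it converges to a non-solution from a set of $C_c^\infty$ initial guesses that is dense among the radial ones. On any bounded smooth domain, the residual stays away from zero for a dense set of initial guesses with gradients in every $L^r$, $r<\infty$. A second Poisson solve per step extends the convergence theorem to all $p>1$.

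## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded smooth domain, $1<p<\infty$, $q=p/(p-1)$ and $B=W_0^{1,p}(\Omega)$. Write $\|u\|_r=\|\nabla u\|_{L^r}$. The weak solutions of

$$\Delta_pu+f(x,u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega$$

are the zeros of the derivative $\delta J:B\to B^*$ of

$$J(u)=\frac1p\|u\|_p^p-\int_\Omega F(x,u)\,dx,\qquad F(x,t)=\int_0^tf(x,y)\,dy .$$

Li and Zhou [10] introduced the local minimax method for computing saddle points in Hilbert spaces, where its theory now covers quite general descent directions [11]. Yao and Zhou [13] carried it over to Banach spaces. Their implementation in $B$ searches along the *lifted gradient* $d(u)=(-\Delta)^{-1}\delta J(u)$, which costs one linear solve and remains in use [4].

For this direction, subsequence convergence is proved in [14, Section 3, Case 3] provided that the computed directions $d_k=d(u_k)$ satisfy

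$$\inf_k\frac{\|d_k\|_2^2}{\|d_k\|_p\|d_k\|_q}>0\quad\text{if }p\le2,\qquad\qquad \sup_k\|d_k\|_p<\infty\quad\text{if }p>2. \tag{1.1}$$

The support given there for (1.1) is numerical experience, together with the expectation that a smooth initial guess produces well-behaved iterates. This paper asks whether the algorithm converges without (1.1), at least from smooth initial guesses.

Related analyses concern convex problems. Huang, Li and Liu [9] treat preconditioned descent in finite element spaces. González-Andrade [8] uses a weighted preconditioner in function space for $p<2$, and passes to finite elements for $p>2$. Feng, Salgado, Wang and Wise [6] obtain geometric convergence when the energy has a higher-order term. Balci, Diening and Storn [2] report a numerical failure of a steepest descent line search for large $p$ on a fine mesh. Convergence to a non-stationary point with summable stepsizes, known as *jamming*, is familiar for nonsmooth objectives [1]. In our examples $J$ is of class $C^2$.

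We show that the answer changes exactly at $p=2$. Consider the *model problem*

$$f(x,u)=|u|^{\gamma-2}u,\qquad p<\gamma<p^*,\qquad L=\{0\}, \tag{1.2}$$

where $p^*$ is the Sobolev exponent and $L$ is the support space of the algorithm. For $p\le 2$, every run approaches the set of nontrivial solutions. For $p>2$, this fails on every bounded smooth domain, and on a ball it fails for smooth initial guesses. We know of no earlier convergence proof for this algorithm without (1.1) when $p<2$, and of no earlier example of its jamming.

Section 2 recalls the algorithm. Section 3 proves a compactness theorem and deduces convergence for $p\le2$, for more general $f$ and $L$ than (1.2). Section 4 constructs the jamming examples, including our main result, Theorem 4.1. The last section modifies the direction so that the convergence theorem holds for all $p$.

## 2 The Lifted Gradient Method

Throughout, $f$ is continuous on $\bar\Omega\times\mathbb R$ and, for some $\gamma\in(p,p^*)$ and $\gamma_0>p$,

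$$|f(x,t)|\le C(1+|t|^{\gamma-1}),\qquad \gamma_0F(x,t)\le tf(x,t)+C. \tag{2.1}$$

Put $\varphi(\xi)=|\xi|^{p-2}\xi$. We use the fact that $-\Delta:W_0^{1,r}\to W^{-1,r}$ is an isomorphism for $1<r<\infty$ [12]. Thus

$$\int_\Omega\nabla d(u)\cdot\nabla w\,dx=\langle\delta J(u),w\rangle\qquad\forall w\in B$$

defines a continuous map $d:B\to W_0^{1,q}$ that is bounded on bounded sets. Moreover, $\|d(u)\|_q$ is equivalent to the dual norm $\|\delta J(u)\|_*$.

Let $L\subset W_0^{1,\max(p,q)}$ be finite-dimensional, and let

$$L'=\Big\{u\in B:\int_\Omega\nabla u\cdot\nabla w\,dx=0\ \ \forall w\in L\Big\}.$$

Then $B=L\oplus L'$. Denote by $\mathbb P$ the projection onto $L'$ and by $S$ the unit sphere of $L'$.

**DEFINITION 2.1.** ([14]) An *$L$-$\perp$ selection* is a map $\mathcal P:S\to B$ such that $\mathcal P(v)\in t(v)v+L$ and $\delta J(\mathcal P(v))$ vanishes on $\mathbb Rv+L$. We always require $t(v)>0$.

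For (1.2), the selection is $\mathcal P(v)=t(v)v$ with $t(v)=(\int|v|^\gamma)^{-1/(\gamma-p)}$. It is locally Lipschitz, and $\inf_St>0$.

### 2.1 The Algorithm

Fix $\lambda,c\in(0,1)$. The value used in [14] is $c=1/4$. Choose $v_1\in S$ and set $k=1$.

**Step 1:** Compute $u_k=\mathcal P(v_k)$ and $d_k=d(u_k)$. Stop if $d_k=0$.

**Step 2:** Put $v_k(s)=(v_k-sd_k)/\|v_k-sd_k\|_p$. Let $s_k=s(v_k)$ be the largest $s\in\{\lambda2^{-m}:m\in\mathbb N\}$ that passes the two tests

$$s\|d_k\|_p<\lambda,\qquad J(\mathcal P(v_k(s)))-J(u_k)\le-c\,t(v_k)\,s\|d_k\|_2^2. \tag{2.2}$$

**Step 3:** Set $v_{k+1}=v_k(s_k)$, increase $k$ by one and return to Step 1.

Step 2 requires $d_k\in B$, in which case $d_k\in L'$. This is automatic for $p\le2$, and it holds at every step of our examples for $p>2$. The next lemma is essentially [14, Lemma 3.7].

**LEMMA 2.1.** *Let $\mathcal P$ be locally Lipschitz. If $v_i\to v_0$ in $S$ and $d(\mathcal P(v_i))\to d(\mathcal P(v_0))\ne0$ in $W_0^{1,\max(p,2)}$, then $\liminf_is(v_i)>0$.*

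*Proof.* Write $u_i=\mathcal P(v_i)$, $d_i=d(u_i)$ and $u_i^s=\mathcal P(v_i(s))$. For large $i$ and small $s$ we have $\|u_i^s-u_i\|_p\le Cs$, and Definition 2.1 gives

$$\langle\delta J(u_i),u_i^s-u_i\rangle=-\frac{t(v_i(s))\,s\|d_i\|_2^2}{\|v_i-sd_i\|_p}.$$

Since $J$ is $C^1$, the quotient $(J(u_i^s)-J(u_i))/s$ tends to $-t(v_0)\|d_0\|_2^2$ as $(i,s)\to(\infty,0)$. As $c<1$, both tests hold for all large $i$ and all $s$ below a fixed threshold. ∎

Applied to a constant sequence, the lemma shows that $s_k$ exists whenever $0\ne d_k\in B$.

## 3 Convergence Results for $1<p\le2$

For $a\in\mathbb R$, let

$$\mathcal N_a=\{u\in B:\langle\delta J(u),u\rangle=0,\ J(u)\le a\}.$$

By (2.1), $J(u)\ge(1/p-1/\gamma_0)\|u\|_p^p-C$ on $\mathcal N_a$. Hence $\mathcal N_a$ is bounded and $J$ is bounded below on it. All iterates lie in $\mathcal N_a$ with $a=J(u_1)$.

The stepsize rule controls $\|d_k\|_2$, whereas the Palais–Smale condition involves the stronger norm $\|d_k\|_q$. We show that on $\mathcal N_a$ even convergence in measure is enough. The tool is the following decomposition lemma.

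**LEMMA 3.1.** ([7, Lemma 1.2]) *Every bounded sequence in $W^{1,p}(\Omega)$ has a subsequence $\{w_k\}$ for which there are $y_k\in W^{1,p}(\Omega)$ such that $\{|\nabla y_k|^p\}$ is equi-integrable and the measure of $\{y_k\ne w_k\text{ or }\nabla y_k\neq\nabla w_k\}$ tends to zero.*

Using truncated test functions to obtain pointwise convergence of gradients is a known technique [3, 5]. Here the constraint in $\mathcal N_a$ then rules out concentration.

**THEOREM 3.1.** *Let $1<p<\infty$ and assume (2.1). If $u_k\in\mathcal N_a$ and $\nabla d(u_k)\to0$ in measure, then a subsequence of $\{u_k\}$ converges in $B$ to a critical point of $J$.*

*Proof.* Passing to a subsequence, we have $u_k\rightharpoonup u$ in $B$, $u_k\to u$ in $L^\gamma$ and $f(x,u_k)\to f(x,u)$ in $L^{\gamma/(\gamma-1)}$. Apply Lemma 3.1 to $u_k-u$, and call the exceptional sets $E_k$. Since $y_k\to0$ in measure, the Poincaré and Rellich theorems give $y_k\rightharpoonup0$ in $W^{1,p}$ and $y_k\to0$ in $L^\gamma$.

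Let $0\le\zeta\in C_c^\infty(\Omega)$. The functions $|\nabla(\zeta y_k)|^p$ are equi-integrable, and $\nabla d(u_k)$ is bounded in $L^q$. By Vitali's theorem,

$$\langle\delta J(u_k),\zeta y_k\rangle=\int_\Omega\nabla d(u_k)\cdot\nabla(\zeta y_k)\,dx\to0 .$$

Consequently $\int\zeta\,(\varphi(\nabla u_k)-\varphi(\nabla u))\cdot\nabla y_k\to0$. The part of this integral over $E_k$ tends to zero by Hölder's inequality and equi-integrability. Therefore

$$\int_{\Omega\setminus E_k}\zeta\,(\varphi(\nabla u_k)-\varphi(\nabla u))\cdot(\nabla u_k-\nabla u)\,dx\to0 .$$

Since $\zeta$ is arbitrary and $\varphi$ is strictly monotone, $\nabla u_k\to\nabla u$ a.e. along a subsequence. Thus $\varphi(\nabla u_k)\rightharpoonup\varphi(\nabla u)$ in $L^q$. Also $\nabla d(u_k)\rightharpoonup0$ in $L^q$, so $\delta J(u)=0$. Finally,

$$\|u_k\|_p^p=\int_\Omega f(x,u_k)u_k\,dx\to\int_\Omega f(x,u)u\,dx=\|u\|_p^p,$$

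and uniform convexity gives $u_k\to u$ in $B$. ∎

It follows that the ratio in (1.1) can degenerate only when the residual is already small. This is consistent with the stability of the ratio observed in [14].

**COROLLARY 3.1.** *Let $1<p\le2$ and assume (2.1). For every $a$ and $\delta>0$ there is $\theta>0$ such that $\|d(u)\|_2^2\ge\theta\|d(u)\|_p\|d(u)\|_q$ whenever $u\in\mathcal N_a$ and $\|\delta J(u)\|_*\ge\delta$.*

*Proof.* On this set $\|d(u)\|_2$ has a positive lower bound, by Theorem 3.1. Moreover $\|d(u)\|_q\le C$ and $\|d(u)\|_p\le C\|d(u)\|_2$. ∎

**THEOREM 3.2.** *Let $1<p\le2$, assume (2.1), and let $\mathcal P$ be a locally Lipschitz $L$-$\perp$ selection on $S$. Suppose that the algorithm does not stop and that $\alpha=\inf_kt(v_k)>0$. Then*

*(a) $\|\delta J(u_k)\|_*\to0$;*

*(b) $\{u_k\}$ is relatively compact in $B$, and each of its limit points is a critical point outside $L$.*

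*For (1.2), the conditions on $f$, $\mathcal P$ and $\alpha$ hold for every $v_1\in S$.*

*Proof.* The rule (2.2) and the triangle inequality give

$$\sum_ks_k\|d_k\|_2^2<\infty,\qquad\|v_{k+1}-v_k\|_p\le2s_k\|d_k\|_p\le Cs_k\|d_k\|_2. \tag{3.1}$$

In particular, $\|v_{k+1}-v_k\|_p\to0$. Let

$$S_1=\{v\in S:J(\mathcal P(v))\le J(u_1),\ t(v)\ge\alpha\},\qquad K=\{v\in S_1:\delta J(\mathcal P(v))=0\}.$$

Since $t(v)v=\mathbb P\mathcal P(v)$, Theorem 3.1 shows that any sequence in $S_1$ along which $\|d(\mathcal P(v))\|_2\to0$ has a subsequence converging to a point of $K$. Thus $K$ is compact. Also, for each $\rho>0$, the norms $\|d_k\|_2$ have a positive lower bound on the index set $\Lambda=\{k:\operatorname{dist}(v_k,K)\ge\rho\}$. By (3.1),

$$\sum_{k\in\Lambda}s_k<\infty,\qquad\sum_{k\in\Lambda}\|v_{k+1}-v_k\|_p<\infty. \tag{3.2}$$

If $\Lambda$ contained all large $k$, then $v_k$ would converge to a point of $S_1\setminus K$ while $s_k\to0$. This contradicts Lemma 2.1. So infinitely many indices lie outside $\Lambda$. For large $k$, let $i\le k$ be the last such index. Then

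$$\operatorname{dist}(v_k,K)\le\rho+\|v_{i+1}-v_i\|_p+\sum_{l\in\Lambda,\ l>i}\|v_{l+1}-v_l\|_p .$$

The right side tends to $\rho$ as $k\to\infty$. Hence $\operatorname{dist}(v_k,K)\to0$, and (a) and (b) follow from the compactness of $K$. ∎

## 4 Jamming for $p>2$

In this section $p>2$ and (1.2) holds. We first remove the normalization from the algorithm. For $z\in B\setminus\{0\}$ put

$$A(z)=\|z\|_p^p,\quad N(z)=\int_\Omega|z|^\gamma dx,\quad\kappa=A/N,\quad\tau=\kappa^{1/(\gamma-p)},\quad\beta=\|z\|_p\,\tau^{p-1},$$

$$D(z)=(-\Delta)^{-1}\big(-\Delta_pz-\kappa f(z)\big),\qquad\Phi(z)=\max_{t>0}J(tz)=J(\tau z).$$

Then $\mathcal P(z/\|z\|_p)=\tau z$ and $d(\tau z)=\tau^{p-1}D(z)$. So the algorithm produces $v_k=z_k/\|z_k\|_p$, where

$$z_{k+1}=z_k-s_k\beta(z_k)D(z_k). \tag{4.1}$$

With $h=s\beta(z)$ and $D=D(z)$, the tests (2.2) become

$$h\|D\|_p<\lambda\|z\|_p,\qquad\tau^{-p}\big(\Phi(z-hD)-\Phi(z)\big)\le-c\,h\|D\|_2^2. \tag{4.2}$$

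Since $\Phi(\tilde z)\ge J(\tau(z)\tilde z)$, we have

$$\tau(z)^{-p}\big(\Phi(\tilde z)-\Phi(z)\big)\ge\frac{A(\tilde z)-A(z)}p-\kappa(z)\frac{N(\tilde z)-N(z)}\gamma. \tag{4.3}$$

Now $\Phi=(1/p-1/\gamma)A^{\gamma/(\gamma-p)}N^{-p/(\gamma-p)}$, and the right side of (4.3) is the linearization of the left side in $(A,N)$. Thus, near a fixed nonzero function, the two sides differ by a term quadratic in the increments of $A$ and $N$.

### Case 1: Smooth initial guesses on a ball

**THEOREM 4.1.** *Let $\Omega$ be the unit ball of $\mathbb R^n$, $n\ge1$. Let $p>2$, assume (1.2), and let $\lambda,c\in(0,1)$. For every radial $\bar v\in S$ and every $\delta>0$, there is a radial $v_1\in S\cap C_c^\infty(\Omega)$ such that*

*(a) every step of the algorithm is defined, the algorithm never stops, and all $u_k$ and $d_k$ belong to $C^1(\bar\Omega)$;*

*(b) $\sum_ks_k<\delta$ and $\|d_k\|_2\to\infty$;*

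*(c) $\|u_k-\mathcal P(\bar v)\|_p<\delta$ for all $k$, and $u_k$ converges in $B$ to a function that is not a critical point of $J$.*

The mechanism is as follows. On a thin shell, the radial derivative alternates between two large values $\pm M$. A change of sign costs no energy, so the current stepsize is accepted, while twice that stepsize is rejected. Meanwhile, the derivative is amplified on a much thinner shell inside the first. That shell takes over and forces a much smaller stepsize, and the process repeats. We prescribe the stepsizes, construct an orbit of (4.1) with this behavior, and then check that (4.2) selects exactly the prescribed values.

Identify radial functions with their profiles on $[0,1]$, and let $\nu$ be the image of Lebesgue measure under $x\mapsto|x|$. For a nonzero radial $z\in B\cap C^1(\bar\Omega)$, set

$$g[z](r)=\kappa(z)\,r^{1-n}\int_0^rf(z(y))\,y^{n-1}dy.$$

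The field $g[z](|x|)\,x/|x|$ has divergence $\kappa f(z)$. Hence $D(z)$ is radial, and

$$D(z)'=\varphi(z')+g[z],\qquad g[z](0)=0,\qquad|g[z]'|\le2\kappa(z)\sup|z|^{\gamma-1}. \tag{4.4}$$

By density, we may assume that $\bar v\in C_c^\infty(\Omega)$ and that $\bar v$ is a nonzero constant near the origin. Then $\mathcal P(\bar v)$ is not a solution, so $Q_0:=\|D(\bar v)\|_2^2>0$. Write $\bar\beta=\beta(\bar v)$. Fix $\bar r\in(0,1)$ with $\bar v(\bar r)\ne0$, and fix $\vartheta$ with

$$\vartheta<1-c<2\vartheta. \tag{4.5}$$

**Phases.** Let $\varepsilon$ be a small negative integer power of $2$, and put $\varepsilon_j=\varepsilon^{3^{j-1}}$. *Phase $j$* consists of the indices $k_j\le k<k_{j+1}$, where $k_1=1$ and $k_{j+1}=k_j+1/\varepsilon_j$. In phase $j$ we prescribe $s_k=\lambda\varepsilon_j^2$. Define $M_j$, $Q_j$ and $\mu_j$ by

$$\lambda\varepsilon_j^2\bar\beta M_j^{p-2}=2,\qquad Q_j=(1-\vartheta)^{-j}Q_0,\qquad\mu_jM_j^{2p-2}=\vartheta Q_j .$$

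Then

$$Q_j=Q_0+\sum_{i=1}^j\vartheta Q_i,\qquad\mu_jM_j^p=\tfrac12\vartheta\lambda\bar\beta\,Q_j\varepsilon_j^2. \tag{4.6}$$

**Shells.** For $k$ in phase $j$, let $U_k\subset V_k$ be the closed intervals centered at $\bar r$ with

$$\nu(V_k)=\big(1+\varepsilon\varepsilon_j(k_{j+1}-k)\big)\mu_j,\qquad\nu(U_k)=\nu(V_k)-\varepsilon\varepsilon_j\mu_j .$$

Put $I_j^+=V_{k_j}$ and $I_j=U_{k_{j+1}-1}$. Their measures are $(1+\varepsilon)\mu_j$ and $\mu_j$. For small $\varepsilon$ we have $V_{k+1}\subset U_k$ for all $k$, with equality within a phase.

Choose smooth functions $0\le\chi_k\le1$, supported in the interior of $V_k$ and equal to $1$ on $U_k$, with $|\chi_k^{(m)}|\le C_m(\varepsilon\varepsilon_j\mu_j)^{-m}$. Finally, put

$$\omega_1=\bar v',\qquad\omega_{k_j}=M_{j-1}\ \ (j\ge2),\qquad\omega_k=M_j/2\ \ (k_j<k<k_{j+1}).$$

**Coefficients.** We first treat $\beta(z_k)$ and $g[z_k]$ as given. Let $\mathcal D$ be the set of sequences $(\beta_k,g_k)_{k\ge1}$ with

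$$|\beta_k-\bar\beta|\le\varepsilon^{1/p},\qquad g_k(0)=0,\qquad\operatorname{Lip}(g_k)\le2\kappa(\bar v)\sup|\bar v|^{\gamma-1}+1 .$$

It is a compact convex subset of $(\mathbb R\times C[0,1])^{\mathbb N}$ in the product topology.

From now on $\varepsilon$ is small. Through the end of the proof of Lemma 4.4, the constants $C$ are independent of $\varepsilon,j,k,r$ and the element of $\mathcal D$, and $o(1)$ tends to zero with $\varepsilon$, uniformly in the other variables.

Given an element of $\mathcal D$, set

$$h_k=s_k\beta_k,\qquad H_k(x)=h_k\varphi(x)-x,\qquad e_k=(-1)^{k-1}h_kg_k .$$

In phase $j$ we have $h_kM_j^{p-2}=2+o(1)$ and $e_k=o(1)$. Let $Y_k=h_k^{-1/(p-2)}$. Then $H_k$ maps $[Y_k,\infty)$ onto $[0,\infty)$, with $H_k'\ge p-2$ there. For $T\ge1$ and fixed $r$, let $\Psi_k(T)$ be the solution $X\ge Y_k$ of $H_k(X)+e_k(r)=T$. Since

$$XH_k'(X)=(p-1)(T-e_k)+(p-2)X\ge(p-1)T,$$

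the map $\Psi_k$ is increasing and contracts logarithms:

$$0<\frac{T\,\Psi_k'(T)}{\Psi_k(T)}\le\frac1{p-1}. \tag{4.7}$$

As in the Lyapunov–Perron method, we obtain the unstable part of the orbit by solving backward in $k$.

**LEMMA 4.1.** *There are continuous functions $X_k:V_k\to[Y_k,\infty)$, depending continuously on the element of $\mathcal D$, such that*

$$X_k=\Psi_k(T_{k+1})\ \text{ on }V_k,\qquad\text{where }T_k=\chi_kX_k+(1-\chi_k)\omega_k. \tag{4.8}$$

*Let $b\in(1/2,1)$ solve $2b^{p-1}-b=1/2$. For $k$ in phase $j$:*

*(a) $X_k\le2M_{j+1}$ and $T_{k+1}\le2M_{j+1}$;*

*(b) $X_k=(1+o(1))M_j$ on $I_j\setminus I_{j+1}^+$;*

*(c) on $V_k\setminus U_k$, we have $X_k=(1+o(1))M_j$ if $k$ ends the phase, and $X_k=(b+o(1))M_j$ otherwise.*

*Proof.* For bounded $y\ge 0$,

$$\frac{H_k(yM_j)+e_k}{M_j}=2y^{p-1}-y+o(1). \tag{4.9}$$

So for each fixed $\eta\in(0,1)$ and small $\varepsilon$, the map $\Psi_k$ sends $[(1-\eta)M_j,(1+\eta)M_j]$ into itself.

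Truncate (4.8) after phase $i$ by setting $T_{k_{i+1}}=M_i$. This gives a finite recursion, whose solution is continuous in $r$ and in the data. If $T_{k_{j+1}}\le2M_{j+1}$, then (4.7) and the invariance with $\eta=1/2$ give, throughout phase $j$,

$$X_k,\ T_k\le\frac{3M_j}2\Big(\frac{4M_{j+1}}{3M_j}\Big)^{(p-1)^{k-k_{j+1}}}\le2M_{j+1}.$$

Because $(p-1)^{-1/\varepsilon_j}\log(2M_{j+1}/M_j)=o(1)$, this yields $T_{k_j}\le2M_j$. Downward induction on $j$ proves (a) for the truncated recursion.

The truncations after phases $i$ and $i'>i$ differ only on $I_{i+1}^+$. There $\chi_k=1$ for $k<k_{i+1}$, and both values of $T_{k_{i+1}}$ lie in $[M_i,2M_{i+1}]$. By (4.7), the two values of $\log X_k$ differ by at most

$$(p-1)^{k-k_{i+1}}\log(2M_{i+1}/M_i),$$

which tends to zero as $i\to\infty$. So for each $k$ the truncations converge uniformly in $r$ and in the data. The limit satisfies (4.8) and (a).

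On $I_j\setminus I_{j+1}^+$, we have $T_{k_{j+1}}=M_j$ and all cutoffs of phase $j$ equal $1$. Hence (b) follows from the invariance above. On $V_k\setminus U_k$ we have $T_{k+1}=\omega_{k+1}$, so (c) follows from (4.9). ∎

Now define the forward orbit by

$$w_1=T_1,\qquad w_{k+1}=w_k-h_k(\varphi(w_k)+g_k),\qquad z_k(r)=-\int_r^1w_k(y)\,dy. \tag{4.10}$$

Each $w_k$ is continuous and vanishes at $0$, so $z_k\in C^1(\bar\Omega)$.

**LEMMA 4.2.** *For $k$ in phase $j$ and $1\le i\le j$,*

$$\begin{aligned}
|w_k-\bar v'|&\le C\varepsilon&&\text{outside }I_1^+,\\
|w_k|&=(1+o(1))M_i&&\text{on }I_i\setminus I_{i+1}^+,\\
|w_k|&\le3M_i&&\text{on }I_i^+\setminus I_i,\\
|w_k|,\ |w_{k+1}|&\le2M_{j+1}&&\text{on }I_{j+1}^+.
\end{aligned} \tag{4.11}$$

*Moreover, $\|z_k-\bar v\|_p\le C\varepsilon^{2/p}$, $\sup|z_k-\bar v|=o(1)$, and $\{z_k\}$ converges in $B$.*

*Proof.* The functions $x_k=(-1)^{k-1}w_k$ satisfy $x_{k+1}=H_k(x_k)+e_k$. By (4.8) and induction,

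$$x_k=T_k\ \text{ on }V_k,\qquad x_k=X_k\ \text{ and }\ x_{k+1}=T_{k+1}\ \text{ on }U_k. \tag{4.12}$$

With Lemma 4.1, this proves the fourth line of (4.11), and the second line for $i=j$.

The set $I_j^+\setminus I_j$ is the union of the sets $V_l\setminus U_l$ with $l$ in phase $j$. Fix $b'\in(b,1)$, and note that $b>2^{-1/(p-2)}$. In phase $j$ we have

$$|H_k(x)|\le Y_k\ \text{ for }|x|\le Y_k,\qquad |H_k(x)|\le\big(2b'^{\,p-2}-1+o(1)\big)b'M_j\ \text{ for }Y_k\le|x|\le b'M_j .$$

Hence $H_k+e_k$ maps $[-b'M_j,b'M_j]$ into itself.

Fix a point of $V_l\setminus U_l$. For $k_j\le k\le l$, (4.12), Lemma 4.1(c) and backward iteration of (4.8) give $|x_k|\le(1+o(1))M_j$. If $l$ does not end the phase, then $|x_l|\le b'M_j$, and this bound persists up to the index $k_{j+1}$. If $l$ ends the phase, then $|x_{l+1}|\le2M_j$ directly. Thus $|w_k|\le2M_j$ on $I_j^+\setminus I_j$ for $k_j\le k\le k_{j+1}$.

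After phase $i$, the set $I_i^+\setminus I_{i+1}^+$ is almost frozen. Indeed, $\sum_{k\ge k_{i+1}}h_k\le C\varepsilon_i^3$. As long as $|w_k|\le3M_i$, the total further change of $w_k$ is therefore at most $C\varepsilon_i^3M_i^{p-1}\le C\varepsilon_iM_i$. So the bound $3M_i$ is never reached, and the second and third lines follow for all $i\le j$. The first line follows in the same way from $\sum_kh_k\le C\varepsilon$.

By (4.6) and (4.11), for $k\ge k_l$,

$$\int_{I_l^+}|w_k|^p\,d\nu\le C\sum_{i\ge l}Q_i\varepsilon_i^2 .$$

For $l=1$ the right side is at most $C\varepsilon^2$. This gives both estimates of $z_k-\bar v$, since $\nu$ is comparable to Lebesgue measure on $I_1^+$. As $l\to\infty$ the right side tends to zero, while $w_k$ converges uniformly outside each $I_l^+$. Hence $\{z_k\}$ converges in $B$. ∎

**LEMMA 4.3.** *For some element of $\mathcal D$, we have $\beta_k=\beta(z_k)$ and $g_k=g[z_k]$ for all $k$. For this element, $\{z_k\}$ satisfies (4.1).*

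*Proof.* The map $(\beta_k,g_k)_k\mapsto(\beta(z_k),g[z_k])_k$ is continuous, by Lemma 4.1 and (4.10). Since $\beta$ is Lipschitz near $\bar v$, Lemma 4.2 gives $|\beta(z_k)-\bar\beta|\le C\varepsilon^{2/p}\le\varepsilon^{1/p}$. Together with (4.4), this shows that the map sends $\mathcal D$ into itself. The Schauder–Tychonoff theorem provides a fixed point. At a fixed point, (4.4) turns (4.10) into (4.1). ∎

We fix this element of $\mathcal D$.

**LEMMA 4.4.** *At $z_k$, the rule (4.2) selects the prescribed stepsize $s_k$. Moreover, $\|D(z_k)\|_2^2=(1+o(1))Q_j$ in phase $j$.*

*Proof.* Let $k$ be in phase $j$, and write $z=z_k$, $w=w_k$, $D=D(z_k)$. Then

$$D'=\varphi(w)+g_k=(w_k-w_{k+1})/h_k,\qquad g_k=g[\bar v]+o(1).$$

The four types of sets in (4.11) contribute to $\|D\|_2^2$, respectively,

$$Q_0+o(1),\qquad(1+o(1))\vartheta Q_i,\qquad O(\varepsilon Q_i),\qquad O\big(\mu_{j+1}M_{j+1}^2h_k^{-2}\big)=O(\varepsilon_j^8Q_j).$$

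By (4.6), $\|D\|_2^2=(1+o(1))Q_j$. It also follows that

$$\sup|D|\le CQ_j^{1/2},\qquad\|D\|_p^p\ge C^{-1}Q_jM_j^{(p-1)(p-2)} .$$

Thus every $h$ that passes the first test in (4.2) satisfies $h\sup|D|\le C$ and $h=o(1)$. For such $h$, put $\tilde z=z-hD$. Taylor expansion of $N$ and the definition of $D$ give

$$\frac{A(\tilde z)-A(z)}p-\kappa\frac{N(\tilde z)-N(z)}\gamma=-(1+o(1))\,hQ_j+R(h), \tag{4.13}$$

where

$$R(h)=\int\psi_h\,d\nu,\qquad\psi_h=\frac{|w-hD'|^p-|w|^p}p+h\varphi(w)D'\ge0 .$$

On the active shell $I_j\setminus I_{j+1}^+$, we have $|w|=(1+o(1))M_j$ and $h_kD'=(2+o(1))w$.

*Larger stepsizes are rejected.* For $h=2h_k$, on the active shell,

$$\psi_h=\Big(\frac{3^p-1}p+4+o(1)\Big)M_j^p\ge(2+o(1))\,hM_j^{2p-2},$$

because $(3^p-1)/p\ge4$ and $hM_j^{p-2}=4+o(1)$. Since $R$ is convex and $R(0)=0$, it follows that $R(h)\ge(2\vartheta+o(1))hQ_j$ for all $h\ge2h_k$. By (4.3), (4.13) and $2\vartheta>1-c$, any such $h$ that passes the first test fails the second.

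*The prescribed stepsize is accepted.* Let $h=h_k$. The first test holds, since $h\|D\|_p=\|z_{k+1}-z_k\|_p=o(1)$. We estimate $R(h)$ on four sets.

- On the active shell, $\psi_h=(1+o(1))hM_j^{2p-2}$. This contributes $(\vartheta+o(1))hQ_j$.
- On $I_j^+\setminus I_j$, the contribution is at most $C\varepsilon\mu_jM_j^p=o(1)hQ_j$.
- On $I_{j+1}^+$, it is at most $C\mu_{j+1}M_{j+1}^p=o(1)hQ_j$.
- Outside $I_j^+$, we have $|w|+h|D'|\le CM_{j-1}$, where $M_0=1$. So $\psi_h\le Ch^2M_{j-1}^{p-2}|D'|^2=o(1)h|D'|^2$.

Hence $R(h)=(\vartheta+o(1))hQ_j$. The increment of $N$ is $O(hQ_j)$, and by (4.13) so is that of $A$. Since $hQ_j=o(1)$, the two sides of (4.3) differ by $o(1)hQ_j$. Therefore

$$\tau^{-p}\big(\Phi(\tilde z)-\Phi(z)\big)=-(1-\vartheta+o(1))\,hQ_j .$$

The second test holds because $1-\vartheta>c$. ∎

**LEMMA 4.5.** *The function $z_1$ belongs to $C_c^\infty(\Omega)$.*

*Proof.* Now $\varepsilon$ is fixed, and constants may depend on it. Call a sequence of functions $F_k$ on $V_k$ *$m$-tempered* if $F_k\in C^m(V_k)$ and $\|F_k\|_{C^m}\le Ck^C$ for some $C$ independent of $k$.

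In phase $j\ge2$ we have $k\ge1/\varepsilon_{j-1}=\varepsilon_j^{-1/3}$. So $M_{j+1}$ and $1/\mu_{j+1}$ grow at most polynomially in $k$. Hence $\{\chi_k\}$ is $m$-tempered for every $m$, and $\{X_k\}$ is $0$-tempered.

Suppose that $\{X_k\}$ is $(m-1)$-tempered. On $V_k$, (4.12) and Lemma 4.3 give

$$z_k'=(-1)^{k-1}T_k,\qquad(r^{n-1}g_k)'=\kappa(z_k)\,r^{n-1}f(z_k).$$

Since $\bar v(\bar r)\ne0$, the values of $z_k$ on $V_k$ lie in a fixed compact subset of $\mathbb R\setminus\{0\}$, where $f$ is smooth. So $\{g_k\}$ is $m$-tempered.

Near any point other than $\bar r$ the recursion (4.8) is finite, so $X_k$ is of class $C^m$ there. Differentiating $H_k(X_k)+e_k=T_{k+1}$ a total of $m$ times gives

$$X_k^{(m)}=a_kX_{k+1}^{(m)}+Z_k\ \text{ on }V_k\setminus\{\bar r\},\qquad a_k=\frac{\chi_{k+1}}{H_k'(X_k)} .$$

Here $Z_k$ involves derivatives of $X_k$ and $X_{k+1}$ of order less than $m$, and derivatives of $g_k$ and $\chi_{k+1}$ of order at most $m$. Since $X_k\ge1$ and $H_k'(X_k)\ge p-2$, the sequence $\{Z_k\}$ is $0$-tempered.

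By (4.7) and $T_{k+1}\ge\chi_{k+1}X_{k+1}$, we have $0\le a_k\le X_k/((p-1)X_{k+1})$ on $V_{k+1}$. Iteration gives

$$X_k^{(m)}=\sum_{i\ge k}a_k\cdots a_{i-1}Z_i\ \text{ on }V_k\setminus\{\bar r\},\qquad0\le a_k\cdots a_{i-1}\le(p-1)^{k-i}X_k .$$

Each term with $i>k$ contains the factor $\chi_i$, so it extends continuously by zero outside $V_i$. Because $p-1>1$, the series converges uniformly on all of $V_k$, and its sum is $0$-tempered. Thus $X_k^{(m)}$ extends continuously to $\bar r$, and $\{X_k\}$ is $m$-tempered.

By induction, $X_1$ is smooth, and hence so is $w_1$. Finally, $z_1=\bar v$ near $\partial\Omega$, and $z_1-\bar v$ is constant near the origin. ∎

*Proof of Theorem 4.1.* Take $v_1=z_1/\|z_1\|_p$, which lies in $C_c^\infty(\Omega)$ by Lemma 4.5. By Lemmas 4.3 and 4.4, the algorithm produces $u_k=\tau(z_k)z_k$ with the prescribed stepsizes. Together with (4.4), this proves (a).

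Next, $\sum_ks_k=\lambda\sum_j\varepsilon_j\le C\varepsilon$ and $Q_j\to\infty$, which gives (b). By Lemma 4.2, $\{u_k\}$ converges and stays within $C\varepsilon^{2/p}$ of $\mathcal P(\bar v)$. Since $\delta J$ is continuous and does not vanish at $\mathcal P(\bar v)$, (c) holds for small $\varepsilon$. ∎

**REMARK 4.1.**

(1) In this example, both the bound in (1.1) and the stepsize assumption (H) of [14] fail. The latter asks that the stepsizes stay away from zero along a sequence converging to a noncritical point. The theorems of [14] for $p>2$ are therefore not contradicted, but their hypothesis on $\|d_k\|_p$ cannot be dropped.

(2) Theorem 4.1 concerns the exact iteration in function space. It gives a dense set of radial initial guesses. We do not claim that this set is generic, or that jamming occurs in a fixed finite element space.

### Case 2: An arbitrary smooth domain

Without symmetry, we obtain a weaker conclusion for a larger class of initial guesses.

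**THEOREM 4.2.** *Let $\Omega$ be any bounded smooth domain. Let $p>2$, assume (1.2), and let $\lambda,c\in(0,1)$. For every $\bar v\in S$ and $\delta>0$, there is $v_1\in S\cap\bigcap_{r<\infty}W_0^{1,r}$ with $\|v_1-\bar v\|_p<\delta$ such that every step is defined, $\sum_ks_k<\delta$ and $\inf_k\|\delta J(u_k)\|_*>0$.*

We first record how one step acts on integrability. For each $r\ge p$ there is $\rho<r(p-1)$ such that

$$z\mapsto(-\Delta)^{-1}f(z)\ \text{ is continuous from }W_0^{1,\rho}\text{ to }W_0^{1,r}. \tag{4.14}$$

If $r(p-1)\ge n$, this is immediate from Sobolev's inequality. Otherwise it follows from

$$(\gamma-1)\Big(\frac1{r(p-1)}-\frac1n\Big)<\frac1r+\frac1n,$$

which holds because $(\gamma-p)/p<\gamma/n$.

Consequently $D$ is continuous from $W_0^{1,r(p-1)}\setminus\{0\}$ to $W_0^{1,r}$. Also $\int\nabla z\cdot\nabla D(z)=0$, so (4.1) never produces zero, whatever the stepsizes. Put $p_m=p(p-1)^m$.

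**LEMMA 4.6.** *Let $m\ge1$, $0\ne z\in C_c^\infty(\Omega)$ and $x_0\in\Omega$. Let $0\neq U\in C_c^\infty(\mathbb R^n)$ be radial, and put*

$$b_\eta(x)=\eta^{1-n/p_m}|\log\eta|\,U\big((x-x_0)/\eta\big).$$

*As $\eta\to0$, we have $b_\eta\to0$ in $W_0^{1,\rho}$ for all $\rho<p_m$. For any fixed positive $s_1,\dots,s_{m-1}$, the orbit (4.1) of $z_1=z+b_\eta$ satisfies $\|d(\tau(z_m)z_m)\|_p\to\infty$.*

*Proof.* Scaling gives the first assertion, and also $\|b_\eta\|_{p_m}\to\infty$. For $k\le m$, continuity shows that $z_k$ has a nonzero limit in $W_0^{1,\rho}$ for every $\rho\in[p,p_{m-k+1})$. So $\kappa$, $\tau$ and $\beta$ have positive limits at $z_k$. By (4.14), both $z_k$ and $(-\Delta)^{-1}f(z_k)$ are bounded in $W_0^{1,p_{m-k}}$.

We claim that, with $r=p_{m-k+1}$,

$$\|z_k-y_k\|_r=o(\|y_k\|_r),\qquad\|y_k\|_r\to\infty,$$

for some $y_k\in C_c^1(\Omega)$ that is radial about $x_0$ and supported in a ball of radius $O(\eta)$. For $k=1$, take $y_1=b_\eta$.

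Given $y_k$, radial symmetry provides a function $\tilde y$ of the same kind with $\nabla\tilde y=\varphi(\nabla y_k)$. Then $\|\tilde y\|_{r/(p-1)}=\|y_k\|_r^{p-1}$. Using

$$|\varphi(\xi)-\varphi(\xi')|\le C(|\xi|+|\xi'|)^{p-2}|\xi-\xi'|$$

and Hölder's inequality, we obtain

$$\|D(z_k)-\tilde y\|_{r/(p-1)}=o\big(\|\tilde y\|_{r/(p-1)}\big).$$

For $k<m$, this proves the claim at $k+1$ with $y_{k+1}=-s_k\beta(z_k)\tilde y$. For $k=m$, it gives $\|D(z_m)\|_p\to\infty$. ∎

*Proof of Theorem 4.2.* As in Case 1, we may assume that $\mathcal P(\bar v)$ is not critical. Let $\sigma>0$ be small, and let $O_0$ be the open ball of radius $\sigma$ about $\bar v$ in $B$.

For $m\ge1$ we construct an open ball $O_m\subset W_0^{1,p_m}$ of radius at most $2^{-m}$, with closure in $O_{m-1}$, and a finite set $\Sigma_m\subset(0,\sigma2^{-m})$. They will have the following property: for all $z_1\in O_m$ and all $s_i\in\Sigma_i$, $i<m$, the rule (4.2) at $z_m$ selects an element of $\Sigma_m$.

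Choose $z\in C_c^\infty(\Omega)\cap O_{m-1}$. By Lemma 4.6, for small $\eta$ we have $z+b_\eta\in O_{m-1}$, and $\|d_m\|_p>2^m/\sigma$ for each of the finitely many choices of earlier stepsizes. By continuity and Lemma 2.1, on a small ball $O_m$ about $z+b_\eta$ this inequality persists and the selected stepsizes have a positive lower bound. They are dyadic multiples of $\lambda$, and the first test makes them smaller than $\sigma2^{-m}$. So they form a finite set $\Sigma_m$ as required.

The centers of the balls converge in every $W_0^{1,r}$ to some $z_1\in\bigcap_mO_m$. The run from $v_1=z_1/\|z_1\|_p$ is defined at every step, has $d_k\neq0$ for all $k$, and satisfies $\sum_ks_k\le\sigma$.

Put $a=\Phi(\bar v)+1$. For small $\sigma$, all iterates satisfy $\Phi(z_k)\le a$. On the set $\{\Phi\le a\}$ we have $\|z\|_p\le C\|z\|_2$. Indeed, otherwise some sequence in $S\cap\{\Phi\le a\}$ would tend weakly to zero, so that $N\to0$ and $\Phi\to\infty$ along it. Hence

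$$\|z_{k+1}-z_k\|_2=s_k\|z_k\|_p\|d_k\|_2\le Cs_k\|d_k\|_2\|z_k\|_2 .$$

By (2.2) and the Cauchy–Schwarz inequality, $\sum_ks_k\|d_k\|_2\le C\sigma^{1/2}$. Therefore $\sup_k\|z_k-\bar v\|_2\le C\sigma^{1/2}$, with $C$ independent of $\sigma$.

Nonzero critical points, like the $u_k$, have $B$-norm at least $\inf_St>0$. By Theorem 3.1, the set

$$\{u/\|u\|_2:\ u\ne0,\ \delta J(u)=0,\ J(u)\le a\}$$

is thus compact in $W_0^{1,2}$. It does not contain $\bar v/\|\bar v\|_2$. For small $\sigma$, the functions $u_k/\|u_k\|_2=z_k/\|z_k\|_2$ stay away from this set. So no subsequence of $\{u_k\}$ converges to a critical point, and Theorem 3.1 gives $\inf_k\|\delta J(u_k)\|_*>0$. ∎

## 5 A Convergent Modification for All $p$

The failure for $p>2$ can be repaired without solving a nonlinear equation for the direction. We apply the duality map of $W_0^{1,q}$ to $d(u)$ and lift the result once more. For $d=d(u)\neq0$, let $y\in B$ solve the Poisson problem

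$$\Delta y=\operatorname{div}\big(|\nabla d|^{q-2}\nabla d\big),$$

and put $G(u)=\|d\|_q^{2-q}\,\mathbb Py$.

In the *modified algorithm*, $G(u_k)$ replaces $d_k$ in the definition of $v_k(s)$ and in the first test of (2.2), and $\|d_k\|_q^2$ replaces $\|d_k\|_2^2$ in the second test. For $p=2$ nothing changes.

**THEOREM 5.1.** *Let $1<p<\infty$, assume (2.1), and let $\mathcal P$ be a locally Lipschitz $L$-$\perp$ selection on $S$. For every $v_1\in S$, each step of the modified algorithm is defined. If it does not stop and $\inf_kt(v_k)>0$, then conclusions (a) and (b) of Theorem 3.2 hold.*

*Proof.* The field $|\nabla d|^{q-2}\nabla d\in L^p$ depends continuously on $u$ and has norm $\|d\|_q^{q-1}$. Hence $G$ is continuous from $\{u:\delta J(u)\ne0\}$ to $L'$, and $\|G(u)\|_p\le C\|d\|_q$.

Testing the equation for $y$ with $d$ gives

$$\langle\delta J(u),y\rangle=\int_\Omega\nabla d\cdot\nabla y\,dx=\|d\|_q^q .$$

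If $u=\mathcal P(v)$, then $\delta J(u)$ vanishes on $L$, so $\langle\delta J(u),G(u)\rangle=\|d\|_q^2$.

The proof of Lemma 2.1 now applies whenever $v_i\to v_0$ and $\delta J(\mathcal P(v_0))\neq0$, with $G$ as the direction and $\|d\|_q^2$ in place of $\|d\|_2^2$. The estimates (3.1) become

$$\sum_ks_k\|d_k\|_q^2<\infty,\qquad\|v_{k+1}-v_k\|_p\le Cs_k\|d_k\|_q .$$

Theorem 3.1 holds for every $p>1$. So the rest of the proof of Theorem 3.2 applies with $\|d_k\|_q$ in place of $\|d_k\|_2$. ∎

## References

[1] A. ASL AND M. L. OVERTON, *Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions*, arXiv:1711.08517.

[2] A. KH. BALCI, L. DIENING AND J. STORN, *Relaxed Kačanov scheme for the p-Laplacian with large p*, arXiv:2210.06402.

[3] L. BOCCARDO AND F. MURAT, *Almost everywhere convergence of the gradients of solutions to elliptic and parabolic equations*, Nonlinear Anal., 19(1992), 581–597.

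[4] A. DE DIEGO UNANUE, G. FROYLAND, O. JUNGE AND P. KOLTAI, *A dynamic p-Laplacian*, arXiv:2308.05947.

[5] L. DIENING, J. MÁLEK AND M. STEINHAUER, *On Lipschitz truncations of Sobolev functions (with variable exponent) and their selected applications*, ESAIM Control Optim. Calc. Var., 14(2008), 211–232.

[6] W. FENG, A. J. SALGADO, C. WANG AND S. M. WISE, *Preconditioned steepest descent methods for some nonlinear elliptic equations involving p-Laplacian terms*, J. Comput. Phys., 334(2017), 45–67.

[7] I. FONSECA, S. MÜLLER AND P. PEDREGAL, *Analysis of concentration and oscillation effects generated by gradients*, SIAM J. Math. Anal., 29(1998), 736–756.

[8] S. GONZÁLEZ-ANDRADE, *A preconditioned descent algorithm for variational inequalities of the second kind involving the p-Laplacian operator*, arXiv:1504.01429.

[9] Y. Q. HUANG, R. LI AND W. LIU, *Preconditioned descent algorithms for p-Laplacian*, J. Sci. Comput., 32(2007), 343–371.

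[10] Y. LI AND J. ZHOU, *A minimax method for finding multiple critical points and its applications to semilinear PDEs*, SIAM J. Sci. Comput., 23(2001), 840–865.

[11] W. LIU, Z. XIE AND W. YI, *Normalized Wolfe-Powell-type local minimax method for finding multiple unstable solutions of nonlinear elliptic PDEs*, arXiv:2108.05102.

[12] C. G. SIMADER, *On Dirichlet's Boundary Value Problem*, Lecture Notes in Math. 268, Springer, Berlin, 1972.

[13] X. YAO AND J. ZHOU, *A minimax method for finding multiple critical points in Banach spaces and its application to quasi-linear elliptic PDE*, SIAM J. Sci. Comput., 26(2005), 1796–1809.

[14] X. YAO AND J. ZHOU, *Unified convergence results on a minimax algorithm for finding multiple critical points in Banach spaces*, SIAM J. Numer. Anal., 45(2007), 1330–1347.
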